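# The Exact Threshold for Global Convergence in High-Dimensional Cost-Constrained Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When predictors must be paid for, fitting the best affordable model is a nonconvex problem. Yu, Fu, and Liu (2022) proved that their knapsack iteration converges to a stationary point if its nonzero coefficients stay away from zero, and to a global minimizer under conditions that require a nearby start. We determine when the global minimizer can be reached from an arbitrary start. Suppose that the curvature of the loss lies between $\alpha$ and $L$ on models costing at most $t\ge2$ times the budget, and that the minimizer is fixed by a projected gradient step of length $1/\rho$. The threshold is
$$\rho^*=\frac{L+\alpha}{2}-\frac{L-\alpha}{2}\sqrt{\frac{t}{t-1}} .$$
For $\rho<\rho^*$, we give a method whose estimates all satisfy the budget and converge linearly to the global minimizer. For fixed $\alpha,L,t,\rho$, each iteration takes polynomial time, for arbitrary real costs. For every positive $\rho>\rho^*$, any method based on values and gradients needs exponentially many evaluations in the worst case.

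**Keywords:** Budget constraint; Global convergence; Oracle complexity; Restricted strong convexity; 0-1 knapsack problem

## 1. Introduction

In medical diagnosis and many other applications, a predictive model is usable only if its inputs can be collected within a budget. A binding budget excludes some informative predictors. The gradient of the loss at the best affordable model then stays away from zero, however large the sample is. This feature separates cost-constrained regression from the recovery of a sparse signal.

Yu, Fu, and Liu (2022) proposed the high-dimensional cost-constrained regression (HCR) method, which alternates gradient steps with 0-1 knapsack problems for integer costs. Their Theorem 5 gives convergence to a first-order stationary point, provided that the nonzero entries of the iterates stay away from zero. Their Theorem 6, based on Barber and Ha (2018), gives linear convergence to a global minimizer. For least squares, its assumptions require at least as many observations as predictors. We show that they also require the initial model and the optimal model to fit within the budget together.

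Several lines of work address related questions. Attouch, Bolte, and Svaiter (2013) and Olikier and Waldspurger (2024) give general stationarity results for projected gradient methods. Hyun and Wang (in press) develop a faster cost-constrained algorithm with nonasymptotic error bounds. For equal costs, Jain, Tewari, and Kar (2014) and Axiotis and Sviridenko (2022) obtain global guarantees by exceeding the budget, and Lin, Mirrokni, and Woodruff (2026) give a conditional lower bound on the excess. Pilanci, Wainwright, and El Ghaoui (2015) characterize when a convex relaxation is exact in the presence of a ridge penalty. Loh and Wainwright (2017) and Yuan, Li, and Zhang (2018) recover the support when the coefficients are sufficiently large relative to the gradient.

The closest sharp result is that of Cai and Zhang (2014). For $t\ge4/3$, $\ell_1$ minimization recovers all $k$-sparse signals if the restricted isometry constant of order $tk$ is below $\sqrt{(t-1)/t}$, and this constant cannot be increased. Zhang (2026) establishes the same threshold for the LASSO. These results concern least squares with equal costs. Their error bounds grow with the gradient at the target, so they do not give convergence to the optimum when the budget binds.

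In this article, we find the exact threshold for a nonzero gradient, general losses, and arbitrary costs. Below it, a new method converges linearly to the global minimizer from every feasible start. No assumption is made on the iterates, the costs need not be integers, and the dimension may exceed the sample size. Above it, no method based on values and gradients is efficient. When the gradient at the optimum vanishes, our condition reduces to that of Cai and Zhang.

Section 2 states the problem and the assumptions. Section 3 develops the method, and Section 4 gives two extensions. The theorems are in Section 5, followed by concluding remarks in Section 6. Proofs are in the supplementary materials at the end.

## 2. High-Dimensional Cost-Constrained Regression

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $(y)_+=\max\{y,0\}$. For $U\subseteq\{1,\dots,p\}$, the vector $\beta_U$ agrees with $\beta$ on $U$ and is zero elsewhere. The support of $\beta$ is $\operatorname{supp}\beta$.

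### 2.1. The Problem and the Curvature Condition

Let $c_1,\dots,c_p\ge0$ be real costs, let $C>0$ be the budget, and put $c(U)=\sum_{j\in U}c_j$. A set $U$ is *affordable* if $c(U)\le C$. For a differentiable loss $g$, the problem is
$$\min_{\beta\in\mathcal F}g(\beta),\qquad \mathcal F=\{\beta\in\mathbb R^p: c(\operatorname{supp}\beta)\le C\}. \tag{1}$$
Fix $t\ge2$ and $0<\alpha<L$.

**Condition 1.** Whenever $c(\operatorname{supp}\beta\cup\operatorname{supp}\beta')\le tC$,
$$\frac\alpha2\|\beta'-\beta\|^2\le g(\beta')-g(\beta)-\langle\nabla g(\beta),\beta'-\beta\rangle\le\frac L2\|\beta'-\beta\|^2 .$$

For $g(\beta)=\|Y-\mathbf X\beta\|^2/(2n)$, this bounds the eigenvalues of those principal submatrices of $\mathbf X^T\mathbf X/n$ whose variables cost at most $tC$. It therefore allows $p\gg n$. Define
$$\mu=\frac{L+\alpha}2,\qquad \nu=\frac{L-\alpha}2,\qquad \rho^*=\mu-\nu\sqrt{\frac t{t-1}} .$$
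The number $\rho^*$ is less than $\alpha$ and increases to $\alpha$ as $t\to\infty$.

### 2.2. The Difference Between Stationarity and Global Optimality

**Definition 1.** For $\rho>0$, a vector $\beta\in\mathcal F$ is *$\rho$-stationary* if
$$\|\{\nabla g(\beta)\}_U\|\le\rho\|\beta_{U^c}\|\quad\text{for every affordable }U. \tag{2}$$

Equivalently, $\beta$ is a nearest point of $\mathcal F$ to $u=\beta-\nabla g(\beta)/\rho$. Indeed, both statements force the gradient to vanish on $\operatorname{supp}\beta$, and then both say that $\|u_U\|\le\|\beta\|$ for every affordable $U$. The case $\rho=L$ is the first-order stationarity of Yu, Fu, and Liu (2022); see also Beck and Eldar (2013).

Under Condition 1, a $\rho$-stationary point with $\rho<\alpha$ is the unique global minimizer (Lemma 1). HCR may still miss it. Take three unit costs, $C=1$, and
$$g(\beta)=\tfrac12(\beta_1-1)^2+\tfrac12(\beta_2-\tfrac12)^2+\tfrac32\beta_3^2 .$$
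With $\alpha=1$, $L=3$, and $t=2$, we have $\rho^*=2-\sqrt2>1/2$. The minimizer $(1,0,0)$ is $1/2$-stationary, but HCR never leaves $(0,1/2,0)$.

## 3. Motivation and Methodology

### 3.1. Orthogonal Design Case

For an orthogonal design, $g(\beta)=\frac12\|\beta-\tilde\beta\|^2$ up to a constant. A solution with support $S$ is $\rho$-stationary exactly when
$$\|\tilde\beta_{U\setminus S}\|\le\rho\|\tilde\beta_{S\setminus U}\|\quad\text{for every affordable }U.$$
This holds for some $\rho<1$ if and only if the solution is unique. Thus $\rho$ measures how close an affordable exchange of variables comes to a tie.

Here one gradient determines the solution. With correlated predictors, the gradient at a trial point is distorted, and $\alpha-\rho^*$ is the separation from a tie that is needed to overcome the distortion.

### 3.2. General Case

Our method maintains a probability distribution over affordable models. It evaluates the gradient at a sparse version of their mean and derives an inequality separating the distribution from the optimum. To apply Condition 1, the proof samples the variables outside the optimal support with probabilities proportional to their inclusion odds, capped at one. The sample is cheap enough provided that the distribution does not overstate its confidence. We enforce this property, called *calibration*, by minimizing a suitable convex function.

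Let $0<\rho<\rho^*$. Choose $K\in[1/2,t-1)$ close enough to $t-1$ that
$$\lambda=\sqrt{1+1/K}\quad\text{satisfies}\quad \eta=\mu-\rho-\nu\lambda>0 .$$
Note that $\eta<\alpha-\rho$. Set
$$\delta=\min\Big\{\frac{t-1-K}2,\frac{\eta}{1000L}\Big\},\quad \tau=\frac\eta{32L},\quad r=\frac{\tau^2}{53p},\quad \chi=\frac\delta{6p},\quad \gamma=\frac{\chi r^2}4,$$
and $I=\lfloor2/\gamma\rfloor+1$. For $k>0$, let $q_k(z)=\min\{1,kz/(1-z)\}$ on $[0,1]$, with $q_k(1)=1$.

*Candidate models.* Fix a center $a\in\mathcal F$ and a radius $R>0$. A *guess* is an affordable set $H$, possibly empty, all of whose members cost more than $\delta C$. Its forced and free variables are
$$A=H\cup\{j:|a_j|>R\},\qquad J=\{j\notin A: c_j\le\delta C,\ c(A)+c_j\le C\}.$$
We discard the guess if $A$ is not affordable. A *candidate* is a pair $(b,U)$ with
$$A\subseteq U\subseteq A\cup J,\qquad c(U)\le C,\qquad \operatorname{supp}b\subseteq U,\qquad \|b-a\|_\infty\le R .$$
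We represent it by
$$\xi(b,U)=\Big(\frac{b_j-a_j}R,\ \frac{(b_j-a_j)^2}{R^2},\ 1\{j\in U\}\Big)_{j\in A\cup J}.$$
Let $\mathcal X$ be the convex hull of these vectors, so that $\|\xi\|^2\le3p$ on $\mathcal X$. An *ensemble* is a finitely supported distribution on candidates. It determines the point $\xi=\mathrm E\,\xi(b,U)\in\mathcal X$ and the quantities
$$\bar b_j=\mathrm E\,b_j,\qquad v_j=\operatorname{Var}b_j,\qquad z_j=\mathrm P(j\in U),\qquad D=\sum_jc_jz_j(1-z_j).$$

*The score of an ensemble.* Define sampling probabilities and weights by
$$(\pi_j,\omega_j)=\begin{cases}\big(q_K(z_j),\ 1+q_K(z_j)/K\big),& D\ge C/40,\\ \big(q_{2K+1}(z_j),\ 1\big),& D<C/40.\end{cases}$$
In both cases $1\le\omega_j\le3$. Put $x_j=\bar b_j1\{\pi_j=1\}$ and $\zeta_j=\bar b_j^2(1/\pi_j-1)$, with $\zeta_j=0$ if $z_j=0$. After evaluating $\nabla g(x)$, define, for $y\in\mathbb R$ and $\iota\in\{0,1\}$,
$$\begin{aligned}\phi_j(y,\iota)={}&\omega_j(y-\bar b_j)\{\nabla_jg(x)+\mu(y-x_j)\}-\frac{\rho\omega_j}2\{(y-\bar b_j)^2+v_j\}\\&-\frac\nu2\Big[\lambda(y-x_j)^2+\frac{\omega_j^2}\lambda\{(y-\bar b_j)^2+(1-\iota)\zeta_j\}\Big]-\frac\eta2(y-\bar b_j)^2 .\end{aligned}\tag{3}$$
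The score is $\Phi(b,U)=\sum_{j\in A\cup J}\phi_j(b_j,1\{j\in U\})$. Expanding (3) writes $\Phi$ as an affine function of $\xi(b,U)$. We call its coefficient vector the *slope*.

**Calibrated Cost-Constrained Regression (CCR)**

**Step 1:** Choose any $\beta^{(1)}\in\mathcal F$ and set $R_1=4\|\nabla g(\beta^{(1)})\|/\alpha$. If $R_1=0$, keep $\beta^{(1)}$ as every later estimate.

**Step 2:** At iteration $m$, put $a=\beta^{(m)}$ and $R=R_m$. For each guess, carry out the following rounds for $i=1,\dots,I$.

(a) Find an ensemble whose point $\xi_i$ satisfies
$$\max_{\xi\in\mathcal X}\langle\nabla P_i(\xi_i),\xi_i-\xi\rangle\le\gamma, \tag{4}$$
where
$$P_i(\xi)=\frac1C\sum_jc_j\int_0^{z_j}q_K(y)\,dy+\chi\|\xi\|^2+\sum_{l<i}\big(r+\langle d_l,\xi-\xi_l\rangle\big)_+^2 .$$

(b) Let $d_i$ be the slope of its score, scaled to unit length. A zero slope gives $d_i=0$.

**Step 3:** Among $a$ and all vectors $b$ occurring in these ensembles, let $\beta^{(m+1)}$ have the smallest loss. Set $R_{m+1}=R_m/2$ and return to Step 2.

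Step 2(a) uses the method of Frank and Wolfe (1956), with the approximate knapsack solver of Ibarra and Kim (1975) for its linear subproblems. Enumerating a few items follows Sahni (1975). Minimizing a convex function under accumulated inequalities is in the spirit of Bregman (1967).

## 4. Extensions

### 4.1. Sampling Noise

A population optimum is usually not stationary for the empirical loss. We therefore also consider targets $\hat\beta\in\mathcal F$ for which $\nabla g(\hat\beta)=G+e$, where
$$\|G_U\|\le\rho\|\hat\beta_{U^c}\|\ \text{ if } c(U)\le C,\qquad \|e_U\|\le\epsilon\ \text{ if } c(U)\le tC. \tag{5}$$
CCR is unchanged and does not use $\epsilon$. A $\rho$-stationary point satisfies (5) with $e=0$ and $\epsilon=0$.

### 4.2. Local Curvature

Losses such as the logistic loss have curvature bounded away from zero only on bounded sets. For them, let $R_1$ be a known bound on $\|\beta^{(1)}-\hat\beta\|$. All candidates and gradient evaluations then lie in the box $\|\beta-\beta^{(1)}\|_\infty\le2R_1$. The proof of the error bounds in Theorem 1 below needs Condition 1 only on a neighborhood of this box.

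## 5. Theoretical Properties

Our main result is global convergence below the threshold.

**Theorem 1.** Assume Condition 1, and let $\hat\beta$ be $\rho$-stationary with $0<\rho<\rho^*$. Then $\hat\beta$ is the unique global minimizer of (1). For every $\beta^{(1)}\in\mathcal F$, the CCR estimates are feasible and satisfy
$$\|\beta^{(m+1)}-\hat\beta\|\le2^{-m}R_1,\qquad g(\beta^{(m+1)})-g(\hat\beta)\le4^{-m}LR_1^2 .$$
For fixed $\alpha,L,t,\rho$, the number of arithmetic operations and evaluations of $g$ and $\nabla g$ per iteration is bounded by a polynomial in $p$. The polynomial does not depend on the costs or the budget.

Once $2^{-m}R_1$ is below the smallest nonzero $|\hat\beta_j|$, the support of $\beta^{(m+1)}$ contains that of $\hat\beta$. One refit on this support then returns $\hat\beta$ exactly.

For $\rho<\alpha$, the inequality $\rho<\rho^*$ can be written as
$$\frac{L-\alpha}{L+\alpha-2\rho}<\sqrt{\frac{t-1}t}. \tag{6}$$
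This has the form of the Cai–Zhang condition for $g(\beta)-\rho\|\beta\|^2/2$. Their theorem does not apply to that function, which need not be convex and generally has a nonzero gradient at $\hat\beta$.

We next compare Theorem 1 with Theorem 6 of Yu, Fu, and Liu (2022). Let $\hat\beta$ be a global minimizer, and let $\mathcal B$ be the closed ball about it of radius $\|\beta^{(1)}-\hat\beta\|$. That theorem assumes that $g$ is $\alpha$-strongly convex on $\mathcal B$ and that, for some $t_0\in(0,1)$,
$$\max_{\beta,\beta'\in\mathcal F\cap\mathcal B}\gamma_\beta(\mathcal F)\|\nabla g(\beta')\|\le(1-t_0)\alpha/2, \tag{7}$$
where $\gamma_\beta(\mathcal F)$ is the local concavity coefficient of Barber and Ha (2018).

**Proposition 1.** Under these assumptions, $\hat\beta$ is $(1-t_0)\alpha$-stationary, and $\operatorname{supp}\beta^{(1)}\cup\operatorname{supp}\hat\beta$ is affordable.

For least squares, strong convexity on a ball of positive radius gives Condition 1 for every $t$. Moreover, $\rho^*>\alpha-(L-\alpha)/\{4(t-1)\}$, which exceeds $(1-t_0)\alpha$ for large $t$. Theorem 1 therefore covers all of these least-squares problems, from every feasible start.

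The convergence is stable under noise.

**Theorem 2.** Assume Condition 1 and (5), with $0<\rho<\rho^*$. There is a constant $M$, depending only on $\alpha,L,t,\rho$ and the choice of $K$, such that
$$\|\beta^{(m+1)}-\hat\beta\|\le\max\{2^{-m}R_1,M\epsilon\}\quad\text{for all }m\ge0 .$$

**Corollary 1.** Let $g$ be the least-squares loss for $n$ independent copies of a centered jointly Gaussian pair $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p\ge2$. Suppose that $\bar g(\beta)=\frac12\mathrm E(Y-X^T\beta)^2$ satisfies Condition 1 and has a $\rho$-stationary point $\beta^*$ with $\rho<\rho^*$. Let $s\ge1$ be the largest size of an affordable set, and put $\sigma_*^2=2\bar g(\beta^*)$. Run CCR with slightly smaller $\alpha$ and larger $L$, preserving (6). There is a constant $M'$, depending only on these parameters, such that if $n\ge M's\log p$, then with probability at least $1-1/p$,
$$\|\beta^{(m+1)}-\beta^*\|\le\max\Big\{2^{-m}R_1,\ M'\sigma_*\sqrt{s\log p/n}\Big\}\quad\text{for all }m\ge0 .$$

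The true regression vector need not be sparse or affordable. We now show that $\rho^*$ cannot be increased.

**Theorem 3.** Fix $t\ge2$, $0<\alpha<L$, and $\rho>\max\{0,\rho^*\}$. There is $c_0>0$ such that the following holds for all large integers $k$, with unit costs, $C=k$, and some $p=O(k)$. For every randomized algorithm making at most $e^{c_0k}$ evaluations of $(g,\nabla g)$, at arbitrary points, there is a loss $g$ such that:

1. $g$ is convex, has an $L$-Lipschitz gradient on $\mathbb R^p$, and satisfies Condition 1;
2. problem (1) has a unique minimizer $\hat\beta$, which is $\rho$-stationary;
3. the output lies within $\|\hat\beta\|/2$ of $\hat\beta$ with probability at most $e^{-c_0k}$.

The losses in Theorem 3 are not quadratic. They cannot be, since $p+1$ evaluations determine a quadratic. For least squares, the limiting threshold $\alpha$ as $t\to\infty$ is sharp in the following sense.

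**Proposition 2.** Let $\alpha=1$ and fix $L>1$. Solving (1) is NP-hard for least squares with unit costs, even under the promise that Condition 1 holds for every $t$ and that every global minimizer is $\alpha$-stationary.

## 6. Conclusion

The value $\rho^*$ separates polynomial-time global convergence from exponential query complexity in cost-constrained regression. Unequal costs do not lower it. CCR is designed to attain this threshold. Its running time has a large degree, which grows as $\rho$ approaches $\rho^*$, and we make no claim about its practical speed. The boundary $\rho=\rho^*$ remains open, as does the exact threshold at finite $t$ for algorithms that read a least-squares design directly.

## Supplementary Materials: Proofs

In Sections S.1–S.3 we assume Condition 1 and (5). We write $S=\operatorname{supp}\hat\beta$ and $\hat z_j=1\{j\in S\}$. Taking $U=S$ in (5) gives $G_S=0$.

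### S.1. Preliminaries

If $c(U)\le tC$ and $\beta,\beta'$ are supported in $U$, then
$$\big\|\{\nabla g(\beta')-\nabla g(\beta)-\mu(\beta'-\beta)\}_U\big\|\le\nu\|\beta'-\beta\|. \tag{8}$$
For smooth $g$, this holds because the Hessian of its restriction to $\mathbb R^U$ has eigenvalues in $[\mu-\nu,\mu+\nu]$. The general case follows by mollifying this restriction.

**Lemma 1.** Let $\rho<\alpha$. For $b\in\mathcal F$ and $h=b-\hat\beta$, we have $|\langle G,h\rangle|\le\rho\|h\|^2/2$ and
$$\frac{\alpha-\rho}2\|h\|^2-\epsilon\|h\|\le g(b)-g(\hat\beta)\le L\|h\|^2+\epsilon\|h\| .$$

*Proof.* Let $U=\operatorname{supp}b$. Since $G_S=0$ and $h_{U^c}=-\hat\beta_{U^c}$,
$$|\langle G,h\rangle|=|\langle G_U,h_U\rangle|\le\rho\|h_{U^c}\|\|h_U\|\le\rho\|h\|^2/2 .$$
As $c(S\cup U)\le2C\le tC$, Condition 1 applies and $|\langle e,h\rangle|\le\epsilon\|h\|$. ∎

### S.2. The Score Separates a Calibrated Ensemble From the Target

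Consider an iteration in which
$$\|a-\hat\beta\|\le R,\qquad \epsilon\le\eta\sqrt\tau R/40, \tag{9}$$
and take the guess $H=\{j\in S:c_j>\delta C\}$. Then $A\subseteq S\subseteq A\cup J$, so $(\hat\beta,S)$ is a candidate. Let $\hat\xi=\xi(\hat\beta,S)$. Sums below run over $A\cup J$ unless indicated otherwise, and $z_j=\hat z_j=1$ on $A$.

For an ensemble, put
$$\Delta_j=\mathrm E(b_j-\hat\beta_j)^2=v_j+(\bar b_j-\hat\beta_j)^2,\qquad \Delta=\sum_j\Delta_j,\qquad q_j=q_K(z_j).$$
The Cauchy–Schwarz inequality gives $\bar b_j^2\le z_j(\bar b_j^2+v_j)$, that is,
$$(1-z_j)\bar b_j^2\le z_jv_j. \tag{10}$$
In particular, $\zeta_j\le v_j/K\le2v_j$. We call the ensemble *calibrated* if
$$\sum_jc_jq_j(z_j-\hat z_j)\le\delta C. \tag{11}$$

The next lemma plays the role of the sparse polytope representation in Cai and Zhang (2014).

**Lemma 2.** For a calibrated ensemble, $\sum_{j\notin S}c_j\pi_j\le(K+\delta)C$. There is a random set $T\subseteq J\setminus S$ with $\mathrm P(j\in T)=\pi_j$ for $j\in J\setminus S$ and $c(S\cup T)\le tC$.

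*Proof.* By (11),
$$\sum_{j\notin S}c_jq_j\le\sum_jc_jq_j(1-z_j)+\delta C .$$
If $D\ge C/40$, then $\pi_j=q_j$, and the first claim follows from $q_j(1-z_j)\le Kz_j$ and $\sum_jc_jz_j\le C$.

Suppose that $D<C/40$. We always have $q_j\le(K+1)z_j\le3Kz_j$. If $q_j<1$, then $1-z_j\ge1/3$, so $\pi_j\le4Kz_j/(1-z_j)\le36Kz_j(1-z_j)$. Hence $\pi_j\le q_j+36Kz_j(1-z_j)$ for all $j$, and
$$\sum_{j\notin S}c_j\pi_j\le39KD+\delta C\le(K+\delta)C .$$

Thus $(\pi_j)_{j\in J\setminus S}$ lies in the intersection of a unit cube with one half-space. Each vertex of this polytope has at most one fractional coordinate. Draw a random vertex with mean $(\pi_j)$ and round that coordinate without bias. Since free variables cost at most $\delta C$, the resulting set satisfies $c(T)\le(K+2\delta)C\le(t-1)C$. ∎

Define $w_j=\omega_j(\bar b_j-\hat\beta_j)$. Because of the weights, $w$ need not be an average of feasible displacements from $\hat\beta$. The next lemma shows that stationarity still controls it.

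**Lemma 3.** For a calibrated ensemble,
$$\langle G,w\rangle\ge-\frac\rho2\sum_j\omega_j\Delta_j-\frac\eta4\Delta .$$

*Proof.* If $D<C/40$, all weights equal one, and we average the first inequality of Lemma 1. Assume now that $D\ge C/40$.

Give $j\in J$ the profit $y_j=G_j^2$ if $j\notin S$, and $y_j=\rho^2\hat\beta_j^2$ if $j\in S$. Applying (5) to $A\cup B$ shows that $J\cap S$ maximizes $y(B)=\sum_{j\in B}y_j$ among sets $B\subseteq J$ with $c(B)\le C-c(A)$. We claim that there is a price $\theta\ge0$ with
$$\Gamma+\theta\{C-c(S)\}\le\theta\delta C,\qquad \Gamma=\sum_{J\setminus S}(y_j-\theta c_j)_++\sum_{J\cap S}(\theta c_j-y_j)_+ . \tag{12}$$

This is a form of the greedy bound of Dantzig (1957). If all of $J$ fits, then $y(J\setminus S)=0$ and $\theta=0$ works. Otherwise, order $J$ by decreasing $y_j/c_j$, with zero costs first. Let $B$ be the longest initial segment that fits, and let $\theta$ be the ratio of the next item. Then
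$$\sum_J(y_j-\theta c_j)_+=y(B)-\theta c(B)\le y(J\cap S)-\theta\{C-c(A)-\delta C\}.$$
Subtracting $\sum_{J\cap S}(y_j-\theta c_j)$ gives (12).

Write $y_j=\theta c_j+(y_j-\theta c_j)$ and recall that $\omega_j=1+q_j/K\le3$. By (11) and (12),
$$\sum_J\omega_jy_j(z_j-\hat z_j)\le\theta\{C-c(S)\}+\frac{\theta\delta C}K+3\Gamma\le5\theta\delta C. \tag{13}$$
To bound $\theta$, observe that
$$D\le\sum_{j\in S}c_j(1-z_j)+\sum_{j\notin S}c_jz_j\le2\sum_{j\in S}c_j(1-z_j)+C-c(S).$$
Since $(1-z_j)\hat\beta_j^2\le\Delta_j$ and $\delta\le1/1000$,
$$\rho^2\Delta\ge\sum_{J\cap S}y_j(1-z_j)\ge\theta\sum_{j\in S}c_j(1-z_j)-\Gamma\ge\theta\Big(\frac D2-\delta C\Big)\ge\frac{\theta C}{100}.$$
Combining this with (13) gives
$$\sum_{J\setminus S}\omega_jG_j^2z_j\le\rho^2\sum_{j\in S}\omega_j\Delta_j+500\delta\rho^2\Delta .$$
For $j\notin S$, Young's inequality gives $|G_j\bar b_j|\le G_j^2z_j/(2\rho)+\rho\Delta_j/2$. Therefore
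$$|\langle G,w\rangle|\le\frac\rho2\sum_j\omega_j\Delta_j+250\delta\rho\Delta,$$
and $250\delta\rho\le\eta/4$. ∎

**Lemma 4.** If an ensemble with point $\xi$ is calibrated and $\Delta>\tau R^2$, then its normalized slope $d$ satisfies $\langle d,\xi-\hat\xi\rangle\ge r$.

*Proof.* We bound the score of the target, the mean score, and the length of the slope.

*Score of the target.* Take $T$ from Lemma 2. Let $W_j=w_j$ on $S$, let $W_j=w_j/\pi_j$ on $T$, and let $W_j=0$ elsewhere. Then $\mathrm E W=w$ and
$$\mathrm E\|W\|^2=\sum_j\omega_j^2\{(\bar b_j-\hat\beta_j)^2+(1-\hat z_j)\zeta_j\}\le18\Delta .$$
Almost surely, the vectors $x$, $\hat\beta$, and $W$ are all supported in $S\cup T$. Hence $|\langle e,w\rangle|\le\epsilon\,\mathrm E\|W\|\le5\epsilon\sqrt\Delta$. Applying (8) on $S\cup T$, then Young's inequality, and taking expectations gives
$$\langle\nabla g(x)-G-e-\mu(x-\hat\beta),w\rangle\ge-\frac\nu2\Big(\lambda\|x-\hat\beta\|^2+\frac{\mathrm E\|W\|^2}\lambda\Big).$$
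Substituting this inequality and Lemma 3 into (3) yields
$$\Phi(\hat\beta,S)\le\frac\eta4\Delta+5\epsilon\sqrt\Delta-\frac\eta2\|\bar b-\hat\beta\|^2. \tag{14}$$

*Mean score.* Under the ensemble, the mean of $\phi_j$ is
$$\omega_j(\mu-\rho)v_j-\frac\nu2Q_j-\frac\eta2v_j,\qquad Q_j=\lambda\{v_j+(\bar b_j-x_j)^2\}+\frac{\omega_j^2}\lambda\{v_j+(1-z_j)\zeta_j\}.$$
We claim that $Q_j\le2\lambda\omega_jv_j$. This is trivial if $\pi_j=0$. If $\pi_j=1$, then $Q_j=(\lambda+\omega_j^2/\lambda)v_j$ with $\omega_j\in\{1,\lambda^2\}$, and the claim follows from $\lambda\ge1$.

In the remaining case, $x_j=0$ and $\pi_j=kz_j/(1-z_j)<1$ with $k\in\{K,2K+1\}$. By (10),
$$v_j+\bar b_j^2\le\frac{v_j}{1-z_j},\qquad v_j+(1-z_j)\zeta_j\le(1-z_j)\Big(1+\frac1k\Big)v_j .$$
If $k=K$, then $\omega_j=1/(1-z_j)$, and each of the two terms of $Q_j$ is at most $\lambda\omega_jv_j$. If $k=2K+1$, then $\omega_j=1$ and $1/(1-z_j)\le1+1/k$, so
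$$Q_j\le\Big(\lambda+\frac1\lambda\Big)\frac{2K+2}{2K+1}v_j=2\lambda v_j .$$
This proves the claim.

Since $\mu-\rho-\nu\lambda=\eta$ and $\omega_j\ge1$, we obtain $\mathrm E\,\Phi\ge\frac\eta2\sum_jv_j$. Together with (14), (9), and $\Delta>\tau R^2$, this gives
$$\mathrm E\,\Phi-\Phi(\hat\beta,S)\ge\frac\eta4\Delta-5\epsilon\sqrt\Delta\ge\frac{\eta\tau R^2}8. \tag{15}$$

*Length of the slope.* The vectors $x,\bar b,\hat\beta$ are within $R$ of $a$ in each coordinate, and $v_j\le R^2$. Fix $j\in A\cup J$. By Lemma 2, the set $S\cup\operatorname{supp}x\cup\{j\}$ costs at most $(1+K+2\delta)C\le tC$. Thus (8) gives
$$|\nabla_jg(x)-\nabla_jg(\hat\beta)|\le L\|x-\hat\beta\|\le2LR\sqrt p .$$
Since $A\cup\{j\}$ is affordable, $|G_j|\le\rho\|\hat\beta_{A^c}\|\le2LR\sqrt p$. Also $|e_j|\le\epsilon\le LR$. Hence $|\nabla_jg(x)|\le5LR\sqrt p$.

Bounding (3) term by term now gives $|\phi_j(y,\iota)|\le70LR^2\sqrt p$ for $|y-a_j|\le R$. If a function $k_0+k_1u+k_2u^2+k_3\iota$ is bounded in absolute value by $M_0$ on $[-1,1]\times\{0,1\}$, then $|k_1|\le M_0$ and $|k_2|,|k_3|\le2M_0$. The slope therefore has length at most $210pLR^2$. Dividing (15) by this bound gives $\langle d,\xi-\hat\xi\rangle\ge\eta\tau/(1680pL)\ge r$. ∎

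### S.3. Proofs of Theorems 1 and 2

**Lemma 5.** If (9) holds at iteration $m$, then $\|\beta^{(m+1)}-\hat\beta\|\le R/2$.

*Proof.* Use the guess of Section S.2. Suppose, for a contradiction, that all $I$ ensembles have $\Delta>\tau R^2$. We show by induction that $r+\langle d_i,\hat\xi-\xi_i\rangle\le0$ for every $i$.

If this holds in all rounds before $i$, the last sum in $P_i$ is a nonnegative convex function vanishing at $\hat\xi$. Its gradient at $\xi_i$ therefore has a nonnegative inner product with $\xi_i-\hat\xi$. The corresponding inner product for $\chi\|\xi\|^2$ is at least $-\chi\|\hat\xi\|^2\ge-\delta/2$. Taking $\xi=\hat\xi$ in (4) gives
$$\frac1C\sum_jc_jq_j(z_j-\hat z_j)\le\gamma+\frac\delta2\le\delta .$$
The $i$th ensemble is thus calibrated, and Lemma 4 completes the induction. In particular, $P_{I+1}(\hat\xi)\le1+3p\chi\le2$.

On the other hand, let $\xi\in\mathcal X$ and $u=\|\xi-\xi_i\|$. Strong convexity of $P_i$ and (4) give
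$$P_{i+1}(\xi)\ge P_i(\xi_i)-\gamma+\chi u^2+(r-u)_+^2\ge\min_{\mathcal X}P_i-\gamma+\frac{\chi r^2}2=\min_{\mathcal X}P_i+\gamma .$$
Since $P_1\ge0$, we get $\min_{\mathcal X}P_{I+1}\ge I\gamma>2$, a contradiction.

Some ensemble therefore contains a vector within $\sqrt\tau R$ of $\hat\beta$. By Step 3, Lemma 1, and (9),
$$g(\beta^{(m+1)})-g(\hat\beta)\le L\tau R^2+\epsilon\sqrt\tau R\le\frac9{160}\eta R^2 .$$
By Lemma 1 again, a feasible vector farther than $R/2$ from $\hat\beta$ has excess loss at least $(R/2)(\eta R/4-\epsilon)\ge9\eta R^2/80$. Hence $\beta^{(m+1)}$ is within $R/2$ of $\hat\beta$. ∎

*Error bounds.* Let $h=\beta^{(1)}-\hat\beta$. Condition 1 and Lemma 1 give
$$\langle\nabla g(\beta^{(1)}),h\rangle\ge\alpha\|h\|^2+\langle G+e,h\rangle\ge\frac\alpha2\|h\|^2-\epsilon\|h\| .$$
With $R_*=40\epsilon/(\eta\sqrt\tau)$, it follows that $\|h\|\le R_1/2+2\epsilon/\alpha\le\max\{R_1,R_*\}$.

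If $\epsilon=0$, Lemma 5 gives $\|\beta^{(m)}-\hat\beta\|\le R_m$ for all $m$. Lemma 1 then gives the uniqueness and the loss bound in Theorem 1.

If $\epsilon>0$, let $m_0$ be the first index with $R_{m_0}<R_*$. The same induction gives $\|\beta^{(m)}-\hat\beta\|\le R_m$ for $m<m_0$, and $\|\beta^{(m_0)}-\hat\beta\|\le R_*$. The loss never increases. By Lemma 1, every later error $u=\|\beta^{(m)}-\hat\beta\|$ satisfies
$$\eta u^2/2-\epsilon u\le LR_*^2+\epsilon R_* .$$
Thus $u\le M\epsilon$, which proves Theorem 2.

*Running time.* There are at most $(p+1)^{1/\delta}$ guesses, and $1/\gamma$ and $I$ are $O(p^3)$. It remains to implement Step 2(a). On $\mathcal X$, the function $P_i$ and its gradient are bounded by polynomials in $p$. The gradient is Lipschitz with constant $M_1=(K+1)^2/K+2+2I$, and $\mathcal X$ has squared diameter at most $12p$.

A linear function of $\xi(b,U)$ separates over the variables. For each included variable, we minimize a quadratic over $[a_j-R,a_j+R]$. Choosing which free variables to include is then a 0-1 knapsack problem with capacity $C-c(A)$. For the linear function $\langle\nabla P_i(\xi),\cdot\rangle$, its profits are polynomially bounded. Discard the items with negative profit and round the other profits down to multiples of $\gamma/(2p)$. Dynamic programming finds the least cost of each rounded total profit. This gives a candidate point $\xi'$ within $\gamma/2$ of the linear minimum, in polynomially many operations, whatever the costs.

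Start from any candidate. If $\langle\nabla P_i(\xi),\xi-\xi'\rangle\le\gamma/2$, then (4) holds and we stop. Otherwise, mix the new candidate into the ensemble with weight $\gamma/(24pM_1)$. This lowers $P_i$ by at least $\gamma^2/(96pM_1)$. As $P_i\ge0$, the procedure stops after polynomially many steps. ∎

### S.4. Proof of Corollary 1

Any $s+1$ variables cost more than $C$, so a set costing at most $tC$ has fewer than $\lceil t\rceil(s+1)$ elements. For a unit vector $u$ supported on such a set, the variables $(X^Tu)^2$ and $(X^Tu)(X^T\beta^*-Y)$ are sub-exponential, with norms $O(L)$ and $O(\sqrt L\sigma_*)$.

Apply Bernstein's inequality and a union bound over $1/4$-nets of the corresponding spheres (Vershynin 2018, Chapters 2 and 4). These nets have $p^{O(s)}$ points in total. With probability at least $1-1/p$, the loss $g$ satisfies Condition 1 with the widened constants, and $e=\nabla g(\beta^*)-\nabla\bar g(\beta^*)$ satisfies (5) with $\epsilon=O(\sigma_*\sqrt{s\log p/n})$. Apply Theorem 2 with $\hat\beta=\beta^*$ and $G=\nabla\bar g(\beta^*)$. ∎

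### S.5. Proof of Theorem 3

We start from a rank-one perturbation of the identity, as in the counterexample of Cai and Zhang (2014). We then hide its special direction, in the manner of symmetry arguments for oracle lower bounds (Vondrák 2013).

Decreasing $\rho$ only strengthens (2), so we may assume $\max\{0,\rho^*\}<\rho<\alpha$. Put $\kappa=(L-\rho)/(\alpha-\rho)$. The reverse of (6) reads $t<(\kappa+1)^2/(4\kappa)$, which forces $\kappa>5$. Let $p=\lceil(\kappa+1)k/2\rceil$ and $N=p/k\ge3$. At $N=(\kappa+1)/2$, the inequality for $t$ is equivalent to $(N-t)/\{N(N-1)\}>1/\kappa$. We can therefore fix $\vartheta\in(0,1/10]$ such that, for all large $k$,
$$\frac{N-t}{N(N-1)}-7\vartheta\ge\frac{1+7\vartheta}\kappa,\qquad 7\vartheta L<\rho. \tag{16}$$

For a set $S$ of size $k$, let $\sigma^2=k(1-1/N)$ and $u=(\mathbf 1_S-\mathbf 1/N)/\sigma$, a unit vector. Define
$$\psi(y)=\langle u,y\rangle-\vartheta\|y\|,\qquad f_S(y)=\frac12\|y\|^2-\frac{\psi(y)_+^2}{2(1-\vartheta)^2},$$
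$$g_S(\beta)=\frac\rho2\|\beta-\mathbf 1\|^2+\frac{L-\rho}{1+7\vartheta}f_S(\beta-\mathbf 1/N).$$

*Curvature.* The function $f_S$ is continuously differentiable and equals $\|y\|^2/2$ outside the open convex cone $\{\psi>0\}$. Inside the cone, $\|\nabla\psi-u\|=\vartheta$, and $\psi\nabla^2\psi$ has operator norm at most $\vartheta$. The Hessian of $f_S$ there is consequently within $5\vartheta/(1-\vartheta)^2\le7\vartheta$ of $\mathbf I-uu^T$.

A line meets the cone in an interval. Along a line with unit direction $h$, the second derivative of $g_S$ therefore exists except at two points at most, and lies between
$$\rho+\frac{L-\rho}{1+7\vartheta}\big(1-\langle u,h\rangle^2-7\vartheta\big)\quad\text{and}\quad L .$$
By (16), $g_S$ is convex with an $L$-Lipschitz gradient. Every coordinate satisfies $u_j^2\ge1/\{kN(N-1)\}$. If $h$ has at most $tk$ nonzero entries, then $1-\langle u,h\rangle^2\ge(N-t)/\{N(N-1)\}$. The lower bound is then at least $\rho+(L-\rho)/\kappa=\alpha$, so Condition 1 holds.

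*The minimizer.* Direct differentiation gives $\nabla f_S(\sigma u)=0$, so $\nabla g_S(\mathbf 1_S)=-\rho\mathbf 1_{S^c}$. Since $|U\setminus S|\le|S\setminus U|$ whenever $|U|\le k$, the vector $\hat\beta=\mathbf 1_S$ is $\rho$-stationary. By Lemma 1, it is the unique minimizer.

*The queries.* Draw $S$ uniformly. This is the law of independent Bernoulli$(1/N)$ selections conditioned on selecting $k$ variables. The conditioning event has probability at least $1/(p+1)$, because $k$ is a mode of the binomial distribution. For each fixed $y$, Hoeffding's inequality gives
$$\mathrm P\{\psi(y)>0\}\le(p+1)e^{-2\vartheta^2\sigma^2}\le(p+1)e^{-\vartheta^2k}.$$

Let $g_0$ be $g_S$ with the term $\psi_+^2$ removed. It does not depend on $S$. Fix the algorithm's random seed and run it on $g_0$. Except with probability $(e^{c_0k}+1)(p+1)e^{-\vartheta^2k}$, all its queries and its output satisfy $\psi(\beta-\mathbf 1/N)\le0$. At such points $g_S$ and $g_0$ have the same value and gradient, so the run on $g_S$ is identical.

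The function $\psi$ is $(1+\vartheta)$-Lipschitz and $\psi(\sigma u)=(1-\vartheta)\sigma$. The output of such a run is thus at distance at least $9\sigma/11>\sqrt k/2$ from $\hat\beta$. With $c_0=\vartheta^2/3$, the exceptional probability is at most $e^{-c_0k}$ for large $k$. Averaging over the seed shows that some fixed $S$ has the stated property. ∎

### S.6. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Theorem 2 of Barber and Ha (2018) gives, for $\beta,\beta'\in\mathcal F$,
$$\langle\nabla g(\hat\beta),\beta-\hat\beta\rangle\ge-\gamma_{\hat\beta}(\mathcal F)\|\nabla g(\hat\beta)\|\|\beta-\hat\beta\|^2,$$
$$\limsup_{u\downarrow0}\frac{\operatorname{dist}\{(1-u)\beta+u\beta',\mathcal F\}}u\le\gamma_\beta(\mathcal F)\|\beta-\beta'\|^2 .$$
Let $\rho=(1-t_0)\alpha$. The first inequality and (7) say that $\hat\beta$ is a nearest point of $\mathcal F$ to $\hat\beta-\nabla g(\hat\beta)/\rho$. This is the first claim.

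Let $S=\operatorname{supp}\hat\beta$ and $T=\operatorname{supp}\beta^{(1)}$, and suppose that $S\cup T$ is not affordable. For $0<y<1$, put
$$\beta=\hat\beta_{S\cap T}+y\hat\beta_{S\setminus T}\in\mathcal F\cap\mathcal B,\qquad \beta'=\hat\beta_{S\cap T}+y\mathbf 1_{T\setminus S}\in\mathcal F .$$
For small $u>0$, the vector $(1-u)\beta+u\beta'$ has support $S\cup T$ and is at distance at least $uy$ from $\mathcal F$. As $\|\beta-\beta'\|^2=O(y^2)$, the second inequality shows that $\gamma_\beta(\mathcal F)\to\infty$ as $y\to0$. By strong convexity, the gradient is nonzero at $\beta^{(1)}$ or at $\hat\beta$. This contradicts (7). ∎

*Proof of Proposition 2.* Exact cover by 3-sets is NP-complete (Garey and Johnson 1979). Let $\mathbf M$ be the $3k\times p$ incidence matrix of an instance, with $p\ge k$. Take unit costs, $C=k$, $N=\lceil\sqrt{3p/(L-1)}\rceil$, and
$$g(\beta)=\frac12\|\beta-\mathbf 1\|^2+\frac1{2N^2}\|\mathbf M\beta-\mathbf 1\|^2 .$$
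The Hessian has eigenvalues in $[1,L]$. On $\mathcal F$ we have $g\ge(p-k)/2$, with equality exactly at the indicators of exact covers. If a cover exists, every minimizer is such an indicator $\mathbf 1_S$. Its gradient is $-\mathbf 1_{S^c}$, so it is $1$-stationary and the promise holds. Running a polynomial-time solver for its allotted time and checking its output would therefore decide exact cover. ∎

## References

Attouch, H., Bolte, J., and Svaiter, B. F. (2013), "Convergence of Descent Methods for Semi-Algebraic and Tame Problems," *Mathematical Programming*, 137, 91–129.

Axiotis, K., and Sviridenko, M. (2022), "Iterative Hard Thresholding With Adaptive Regularization: Sparser Solutions Without Sacrificing Runtime," in *International Conference on Machine Learning*.

Barber, R. F., and Ha, W. (2018), "Gradient Descent With Non-Convex Constraints: Local Concavity Determines Convergence," *Information and Inference*, 7, 755–806.

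Beck, A., and Eldar, Y. C. (2013), "Sparsity Constrained Nonlinear Optimization: Optimality Conditions and Algorithms," *SIAM Journal on Optimization*, 23, 1480–1509.

Bregman, L. M. (1967), "The Relaxation Method of Finding the Common Point of Convex Sets and Its Application to the Solution of Problems in Convex Programming," *USSR Computational Mathematics and Mathematical Physics*, 7, 200–217.

Cai, T. T., and Zhang, A. (2014), "Sparse Representation of a Polytope and Recovery of Sparse Signals and Low-Rank Matrices," *IEEE Transactions on Information Theory*, 60, 122–132.

Dantzig, G. B. (1957), "Discrete-Variable Extremum Problems," *Operations Research*, 5, 266–288.

Frank, M., and Wolfe, P. (1956), "An Algorithm for Quadratic Programming," *Naval Research Logistics Quarterly*, 3, 95–110.

Garey, M. R., and Johnson, D. S. (1979), *Computers and Intractability*, San Francisco: Freeman.

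Hyun, H. J., and Wang, X. (in press), "Fast Cost-Constrained High Dimensional Regression," *Statistica Sinica*, DOI: 10.5705/ss.202024.0331.

Ibarra, O. H., and Kim, C. E. (1975), "Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems," *Journal of the ACM*, 22, 463–468.

Jain, P., Tewari, A., and Kar, P. (2014), "On Iterative Hard Thresholding Methods for High-Dimensional M-Estimation," in *Advances in Neural Information Processing Systems*.

Lin, H., Mirrokni, V., and Woodruff, D. P. (2026), "The Condition-Number Barrier in Sparse Least Squares," arXiv:2608.02588.

Loh, P.-L., and Wainwright, M. J. (2017), "Support Recovery Without Incoherence: A Case for Nonconvex Regularization," *The Annals of Statistics*, 45, 2455–2482.

Olikier, G., and Waldspurger, I. (2024), "Projected Gradient Descent Accumulates at Bouligand Stationary Points," arXiv:2403.02530.

Pilanci, M., Wainwright, M. J., and El Ghaoui, L. (2015), "Sparse Learning Via Boolean Relaxations," *Mathematical Programming*, 151, 63–87.

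Sahni, S. (1975), "Approximate Algorithms for the 0/1 Knapsack Problem," *Journal of the ACM*, 22, 115–124.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Vondrák, J. (2013), "Symmetry and Approximability of Submodular Maximization Problems," *SIAM Journal on Computing*, 42, 265–304.

Yu, G., Fu, H., and Liu, Y. (2022), "High-Dimensional Cost-Constrained Regression Via Nonconvex Optimization," *Technometrics*, 64, 52–64.

Yuan, X.-T., Li, P., and Zhang, T. (2018), "Gradient Hard Thresholding Pursuit," *Journal of Machine Learning Research*, 18(166), 1–43.

Zhang, R. Y. (2026), "Sharp Restricted Isometry Thresholds for Global Minima of Rank-Restricted Matrix LASSO," arXiv:2608.29018.
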